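# A Short Proof of the Impossibility Theorem for Networked Housing Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits housing markets that agents enter by invitation. Theorem 1 of Zhang and Tang [2023] states that, with at least three agents and unrestricted strict preferences, no mechanism is individually rational, strategy-proof and Pareto efficient. We give a direct proof that uses two known deviations but needs no list of allocations and no case distinction. It covers every network with at least three agents in which the organizer cannot invite everyone himself. On all other networks the three properties are compatible. The proof uses three profiles, two incentive inequalities and efficiency at two profiles, and we show that none of these numbers can be lowered.

Zhang and Tang also claim that their mechanism, Top Trading Cycle with Diffusion, is strategy-proof. We refute this with five agents. For tree networks, we prove strategy-proofness for versions of Top Trading Cycle with narrower, fixed pointing rights.

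## 1 Introduction

In the housing market of Shapley and Scarf [1974], each agent owns one house and trades without money. Top Trading Cycle (TTC) solves this problem in an individually rational, strategy-proof and Pareto efficient way. When the market grows by invitation, however, an agent can also manipulate it by keeping a rival out.

Zhang and Tang [2023] make two central claims about this setting. Their Theorem 1 says that the three properties become incompatible. Their Lemma 3, to which their title refers, says that Top Trading Cycle with Diffusion (TTCD) is strategy-proof. The second claim is false (Proposition 3), so we cannot offer a proof of it. We take the first as the main theorem.

Our proof rests on one observation. Suppose that agents $b$ and $c$ both want the house of agent $a$, who would trade with either but prefers the house of $c$. Agent $b$ can secure the house of $a$ by not inviting $c$. Agent $a$ can secure the house of $c$ by refusing that of $b$. A strategy-proof mechanism must grant both houses at once, and nothing acceptable is left for $c$.

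The shortest earlier proofs known to us are already a paragraph long, so the saving is modest. They determine all individually rational and efficient allocations at the truthful profile and refute each in turn. We remove that classification and the resulting cases. We also show that no further profile, incentive inequality or appeal to efficiency can be saved.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the impossibility theorem and refutes the claim about TTCD. Section 5 gives a replacement for that claim on trees, and Section 6 concludes. Secondary proofs are in the Appendix.

## 2 Literature Review

The classical properties of TTC are due to Shapley and Scarf [1974], Roth and Postlewaite [1977] and Roth [1982]. Ma [1994] showed that the three properties above characterize it. Moving one's own house up the ranking, as agent $a$ does in our proof, is a standard device in this literature.

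For markets with invitations, Zheng et al. [2020] showed that TTC is manipulable on a line of three agents, and gave a five-agent impossibility argument. Kawasaki et al. [2021] proved the impossibility theorem for three or more agents. They also studied restricted networks.

The closest proofs to ours are those of Yang et al. [2022, Theorem 1] and Song et al. [2025, Theorem 4.1]. **Our three preferences and both deviations already appear there.** Song et al. [2025, Theorem 4.8] also use deviations to pin down individual houses, in a four-agent example. Our comparison is with these proofs and with that of Zhang and Tang, who list all six allocations of the three-agent instance. We have not compared against the original proof of Kawasaki et al., and we claim no priority for the statement.

Zheng et al. [2020], Kawasaki et al. [2021] and You et al. [2022] restore incentives by limiting where agents may point. The principle that an agent should not be left out of a cycle joining his ancestors and descendants is stated informally by Zheng et al. Connected cycles also underlie the mechanism of Song et al. Section 5 turns this principle into a criterion, using the round-by-round induction familiar from Roth and Postlewaite [1977].

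## 3 Model and Preliminaries

There are an organizer $o$ and agents $N=\{1,\dots,n\}$. Agent $i$ owns house $h_i$. The organizer invites a set $r_o\subseteq N$, and agent $i$ is able to invite the agents in $r_i\subseteq N$. These sets form a directed network in which every agent is reachable from $o$.

A *profile* $\theta$ gives each agent a pair $\theta_i=(\succ_i,s_i)$. Here $\succ_i$ is any strict order on the houses, and $s_i\subseteq r_i$ is the set he invites. Agent $i$ *accepts* $h$ if $h\succeq_i h_i$. We list only acceptable houses, since the order of the others is immaterial.

An agent is *present* if a chain of invitations leads to him from $o$. An allocation is a bijection from agents to houses, and it is *feasible* if absent agents keep their own houses.

**Definition 1.** A mechanism $x$ selects a feasible allocation $x(\theta)$ at each profile $\theta$, using only the reports of present agents.

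### 3.1 Properties

The organizer does not know the true types. As usual, each property is therefore required with every profile $\theta$ in the role of the truth.

**Definition 2 (Individual Rationality).** A mechanism is IR if every agent $i$ accepts $x_i(\theta)$.

**Definition 3 (Strategy-proofness).** A mechanism is SP if
$$x_i(\theta)\succeq_i x_i(\theta_i',\theta_{-i})$$
for every agent $i$ and every report $\theta_i'=(\succ_i',s_i')$ with $s_i'\subseteq s_i$.

**Definition 4 (Pareto Efficiency).** A mechanism is PE if no allocation feasible at $\theta$ is weakly better than $x(\theta)$ for all agents and strictly better for one.

## 4 Existing Mechanisms and Impossibility Results

### 4.1 Top Trading Cycle

TTC runs in rounds on the present agents. Each remaining agent points to the owner of his favorite remaining house. Every resulting cycle, including loops, is *executed*: each member takes the house of his successor and leaves.

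**Fact 1** [Shapley and Scarf, 1974; Roth and Postlewaite, 1977; Roth, 1982]. *For a fixed set of agents with strict preferences, TTC is IR and PE, and no agent gains by misreporting his preference.*

We use this fact only for Propositions 1 and 2.

### 4.2 Top Trading Cycle with Diffusion

Suppose the network is a tree rooted at $o$. Let $R_i$ consist of $i$, the agents who are his ancestors or descendants, and, when $i\in r_o$, the other agents of $r_o$.

In each round of TTCD, agent $i$ points to the owner of his favorite remaining house among the owners in $R_i$. Three conflict rules may then redirect pointers, after which the cycles are executed [Zhang and Tang, 2023, Definition 12]. All we need about these rules is that **each applies only when an agent and one of his descendants point to the same house.**

### 4.3 Impossibility Results

**Theorem 1.** *On any network with $n\ge 3$ and $r_o\ne N$, no mechanism is IR, SP and PE.*

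*Proof.* Suppose $x$ has all three properties. Let the agents invite along a breadth-first spanning tree rooted at $o$. Take a deepest leaf $c$, his parent $b$, who is an agent because $r_o\neq N$, and any third agent $a$. Complete the profile $\theta$ by
$$h_c\succ_a h_b\succ_a h_a,\qquad h_a\succ_b h_b,\qquad h_a\succ_c h_c .$$
All other agents accept only their own houses, so by IR they keep them throughout.

If $b$ does not invite $c$, then $c$ keeps $h_c$, and PE makes $a$ and $b$ swap. Agent $b$ thus obtains his first choice, so SP gives $x_b(\theta)=h_a$.

If instead $a$ moves $h_b$ below $h_a$, then only $b$ accepts $h_b$. By IR he keeps it, and PE makes $a$ and $c$ swap. Agent $a$ thus obtains his first choice, so SP gives $x_a(\theta)=h_c$.

At $\theta$, both houses that $c$ accepts go to other agents. This contradicts IR. ∎

For each $n\ge3$, taking the network to be a line gives Theorem 1 of Zhang and Tang. The condition $r_o\ne N$ loses nothing, because the theorem covers every network on which its conclusion is true.

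**Proposition 1.** *If $n\le2$ or $r_o=N$, then TTC is IR, SP and PE.*

The proofs of Yang et al. and Song et al. invoke PE at three profiles. The proof above invokes it at two, and only to exclude the outcome in which nobody trades although two present agents would both gain from a swap. The next result shows that the counts cannot be reduced further.

**Proposition 2.** *On every network:*

1. *for any one profile, some IR and SP mechanism is PE at that profile;*
2. *for any two profiles, some IR and PE mechanism satisfies all SP inequalities between them.*

*Hence any derivation of a contradiction from IR, SP and PE needs at least three profiles, at least two SP inequalities, and PE at two or more profiles.*

We now turn to the claim about TTCD.

**Proposition 3.** *TTCD is not SP on a tree with five agents. This remains true for any choice of conflict rules that apply only when an agent and one of his descendants point to the same house.*

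*Proof.* Take $r_o=\{1\}$, $r_1=\{2\}$, $r_2=\{3,4\}$, $r_4=\{5\}$ and $r_3=r_5=\emptyset$, with these preferences.

| $i$ | $\succ_i$ |
|---|---|
| 1 | $h_3\succ h_1$ |
| 2 | $h_5\succ h_4\succ h_2$ |
| 3 | $h_2\succ h_1\succ h_3$ |
| 4 | $h_1\succ h_4$ |
| 5 | $h_2\succ h_5$ |

Under truthful reports the run is as follows.

- Round 1 has pointers $1\to3$, $2\to5$, $3\to2$, $4\to1$, $5\to2$. Agents 2 and 5 swap.
- Round 2 has pointers $1\to3$, $3\to1$, $4\to1$. Agents 1 and 3 swap.
- In round 3, agent 4 keeps $h_4$.

The only pairs with a common target are $\{3,5\}$ and $\{3,4\}$. In neither pair is one agent a descendant of the other, so no conflict rule applies.

If agent 4 does not invite agent 5, the first round consists of the cycle $1\to3\to2\to4\to1$. Again no conflict rule applies. Agent 4 receives $h_1$, which he prefers to $h_4$. ∎

## 5 Top Trading Cycle with Fixed Pointing Rights

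In this section the network is a tree. In the counterexample, agents 2 and 5 trade over the head of agent 4. Ruling out such trades restores strategy-proofness.

**Definition 5.** Fix sets $A_i$ with $i\in A_i\subseteq R_i$. The mechanism $\mathrm{TTC}_A$ runs TTC on the present agents, with agent $i$ choosing only among owners in $A_i$. A cycle is *permitted* if the successor of each member $i$ lies in $A_i$. It *bypasses* agent $b$ if it contains an ancestor and a descendant of $b$, but not $b$.

### 5.1 Properties of $\mathrm{TTC}_A$

**Theorem 2.** *On a tree network, with $i\in A_i\subseteq R_i$ for all $i$:*

1. *If no permitted cycle bypasses an agent, then $\mathrm{TTC}_A$ is IR and SP.*
2. *If each $A_i$ contains the children of $i$ and his parent (unless the parent is $o$), this condition is also necessary for SP.*

*Proof of part 1.* IR holds because an agent may always point to himself.

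For SP, let a present agent $b$ change his report, turning $\theta$ into $\theta'$. Let $V\supseteq V'$ be the sets of agents present at these profiles. Call a cycle *early* if it is executed at $\theta$ in a round before $b$ leaves.

An early cycle that meets $V'$ lies inside $V'$. Otherwise it has an arc $u\to v$ with $u\in V'$ and $v\in V\setminus V'$. Then $v$ lies in the subtree of a child whom $b$ withheld, and $u$ lies outside that subtree. Since $v\in R_u$ and $u\neq b$, agent $u$ is an ancestor of $b$. The cycle would therefore bypass $b$.

We claim that every early cycle $C$ meeting $V'$ is also executed at $\theta'$. Use induction on its round at $\theta$. At $\theta'$, consider the first round in which some member $j$ of $C$ leaves, and let $k$ be his successor in $C$. The house $h_k$ is still available. If $j$ prefers to $h_k$ the house of some owner in $A_j\cap V'$, then that owner left before $C$ at $\theta$. By induction, that house goes to a member of the earlier cycle, and so not to $j$. Hence $j$ receives $h_k$, and $k$ leaves in the same round. Repeating this argument around $C$ proves the claim.

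It follows that the house $x_b(\theta')$ has an owner in $A_b\cap V'$ who belongs to no early cycle. That house is still available when $b$ leaves at $\theta$, so $x_b(\theta)\succeq_b x_b(\theta')$. ∎

Part 2 is proved in the Appendix. The condition is easy to meet.

**Corollary 1.** *On a tree, label each agent "up" or "down" in advance. Let $A_i$ be obtained from $R_i$ by keeping an ancestor only if all agents strictly between him and $i$ are labelled up, and a descendant only if all agents strictly between are labelled down. Then $\mathrm{TTC}_A$ is IR and SP.*

*Proof.* A permitted cycle that bypasses $b$ must both enter and leave the set of his descendants. It therefore jumps over $b$ in both directions, which his label forbids. ∎

If $|r_o|=1$ and all labels are down, this is the modified TTC of Kawasaki et al. [2021]. That mechanism is SP although it lets an agent and his descendant point to the same house further down. Thus the second item of Theorem 2 of Zhang and Tang, which declares all such mechanisms manipulable, also fails when read literally.

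The rights in Corollary 1 are in general narrower than those of TTCD. Within Definition 5 some narrowing is unavoidable. By part 2, the choice $A_i=R_i$ is not SP once some agent has a grandchild.

## 6 Conclusion

The impossibility theorem follows from two guarantees that cannot be honored together, one obtained by withholding an invitation and one by refusing a house. The argument applies whenever $n\geq 3$ and $r_o\ne N$, and it is minimal in the three counts of Proposition 2. TTCD is not strategy-proof, but on trees $\mathrm{TTC}_A$ is whenever no permitted cycle bypasses an agent. A natural next step is a comparable criterion for pointing rights that change during the run.

## 7 Appendix

### 7.1 Proof of Proposition 1

Fact 1 gives IR and PE. It also rules out gains from deviations that leave the set of present agents unchanged. If $r_o=N$, all deviations are of this kind. Otherwise $n=2$, and the only other deviation is for the agent in $r_o$ to exclude the second agent. He then keeps his own house, which by IR is no gain. ∎

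### 7.2 Proof of Proposition 2

**Part 1.** Let $\mu$ be the TTC allocation at the given profile. At any profile, execute exactly those cycles of $\mu$ whose members are all present and accept their houses under $\mu$. Everyone else keeps his house. This mechanism is IR, and it selects the efficient allocation $\mu$ at the given profile.

Agent $i$ can only receive $h_i$ or $\mu_i$. If he does not accept $\mu_i$, the truth gives him $h_i$, the better of the two. If he accepts $\mu_i$ and some deviation gets his cycle executed, then the truth does too. So the mechanism is SP.

**Part 2.** Call the profiles $\theta$ and $\theta'$. A nontrivial SP inequality links them only if they differ in the report of a single present agent $i$ and his two invitation sets are nested. If no such inequality exists, or if the two sets are equal, TTC suffices by Fact 1. Otherwise we may assume $s_i'\subsetneq s_i$, and the only inequality is $x_i(\theta)\succeq_i x_i(\theta')$.

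Let $y$ be the TTC allocation at $((\succ_i,s_i'),\theta_{-i})$. It is feasible and individually rational at $\theta$, and Fact 1 gives $y_i\succeq_i \mathrm{TTC}_i(\theta')$. Starting from $y$, make Pareto improvements at $\theta$ until an efficient allocation $z$ is reached.

Select $z$ at $\theta$ and at the profiles that differ from $\theta$ only in reports of absent agents. Use TTC elsewhere. This mechanism is IR and PE, and $z_i\succeq_i y_i\succeq_i\mathrm{TTC}_i(\theta')$.

**The counts.** By part 1, a contradiction needs PE at two or more profiles. By part 2, it needs at least three profiles. It also needs at least two SP inequalities, since a single inequality links only two profiles. ∎

### 7.3 Proof of Theorem 2, Part 2

Let a permitted cycle $C$ contain an ancestor $u$ and a descendant $v$ of some agent outside $C$. On the path from $u$ down to $v$, let $b$ be the first agent outside $C$, and let $a\in C$ be his parent.

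Let everyone invite all his children, and choose preferences as follows.

- Each member of $C$ ranks his successor's house first and his own next, except that $a$ places $h_b$ between these two.
- Agent $b$ has $h_a\succ_b h_b$.
- Everyone else accepts only his own house.

Under truthful reports, $C$ is executed in the first round, and $b$ ends with $h_b$.

Now let $b$ invite nobody. Then $v$ is absent, so $C$ cannot form. Agents point only to acceptable houses, so the only possible cycle other than a loop is $a\to b\to a$. Both of its arcs are permitted, and hence neither $a$ nor $b$ points to himself while the other remains. They therefore swap, and $b$ obtains $h_a\succ_b h_b$. Thus $\mathrm{TTC}_A$ is not SP. ∎
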